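# The Computational Price of Second-Order Optimality in Sequential Change Detection with Correlated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quickest detection of mean shifts of known size in an unknown subset of $K$ correlated Gaussian streams. The GLR-CUSUM rule is second-order asymptotically optimal for this problem. Its remainder, in units of information, is $O(K)$ for every covariance matrix and every false alarm level $\gamma$, but it runs $2^K-1$ recursions. We ask what remainder can be guaranteed by rules that are designed and run in time polynomial in the size of the model, in $\log\gamma$, and in the elapsed time. Using lattice reduction, we construct such a rule with remainder $O(K^{3/2}\sqrt{\log K})$, uniformly in the covariance matrix, the shifts and $\gamma$. We then prove lower bounds for all such rules whose probability of a false alarm by time $t$ is at most $t/\gamma$, as is the case for CUSUM-type rules. Under the standard Learning With Errors (LWE) assumption, none of them guarantees a remainder $O(K)$. If the known time trade-off for LWE is essentially optimal, the best guarantee is $K^{1+\min\{a,1-a\}+o(1)}$ when $\log\log\gamma\sim K^a$ with $0<a<1$. Under that assumption the exponent $3/2$ is therefore exact.

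## 1 Introduction

A network of $K$ sensors reports to a fusion center at regular times. At an unknown moment the means of some of the sensors shift. The fusion center should notice this quickly, while keeping the expected time to a false alarm above a level $\gamma$. If the affected subset $\mathcal A$ is known, the CUSUM rule is exactly optimal for Lorden's criterion [2, 3]. Its delay is $\log\gamma/I_{\mathcal A}+O(1)$, where $I_{\mathcal A}$ is the Kullback–Leibler information per observation.

For an unknown subset and independent sensors, Mei [4] showed that the sum of the local CUSUM statistics is first-order optimal, and Xie and Siegmund [5] proposed a mixture procedure. Fellouris and Sokolov [1] proved that the GLR-CUSUM and two mixture rules are *second-order* optimal, even for correlated sensors. Thus not knowing $\mathcal A$ costs only a bounded amount of information. We call this amount the *price* of a rule. For the GLR-CUSUM it is at most about $K\log2$, whatever the correlation.

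For independent sensors, [1] also gives representations of these rules that remain feasible for large $K$. For correlated sensors, including the correlated normal streams that are its main example, the implementations in [1] enumerate all subsets. The survey of Halme and Koivunen [6] names this enumeration as the main drawback of the approach. Tractable alternatives treat the post-change mean as a continuous parameter [7, 8, 9]. Over a $K$-dimensional continuum, however, a remainder of $(K/2)\log\log\gamma$ cannot be avoided (see [10, 11] and [6, Section 3.1]).

The question of this work is how much of second-order optimality survives when the sensors are correlated and the rule must be computable. For one fixed model the question is empty, because $2^K$ is then a constant. We therefore consider algorithms that receive the model as input, and we ask what price they can guarantee over all covariance matrices. We call an algorithm *feasible* if its work is polynomial in the size of the model, in $\log\gamma$, and in the elapsed time. The table summarizes the answer.

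| $\log\gamma$ | Price attained by a feasible rule | Lower bound for all feasible rules |
|---|---|---|
| $O(K)$ | $O(K)$ | |
| $K^c$, $c>1$ | $O(K\log K)$ | $\omega(K)$, under Assumption 1 |
| $\exp(K^a)$, $0<a\le 1/2$ | $O(K^{1+a})$ | $K^{1+a-o(1)}$, under Assumption 2 |
| $\exp(K^a)$, $1/2<a<1$ | $O(K^{2-a}\log K)$ | $K^{2-a-o(1)}$, under Assumption 2 |
| larger than $e^K$ | $O(K)$ | |

The upper bounds are unconditional. Together they give a feasible rule whose price is $O(K^{3/2}\sqrt{\log K})$ for all covariance matrices and all $\gamma$. Assumption 1 is the standard polynomial hardness of LWE. Assumption 2 says that the known trade-off between running time and modulus for LWE is essentially the best possible. The lower bounds apply to rules that raise a false alarm by time $t$ with probability at most $t/\gamma$.

We also obtain a sharp constant in the general framework of [1], where the number $N$ of binary parameters may exceed $K$. Let $N$ be a small multiple of $K\log K$, and let $\log\gamma=K^c$ with $c>1$. Under Assumption 1, the best feasible price is then asymptotic to $(K/2)\log(\log\gamma/K)$. In this regime a feasible rule pays the full cost of a continuous $K$-dimensional parameter, although there are only finitely many post-change scenarios.

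Let us relate these results to earlier work. The tension between computation and delay in change detection is surveyed by Wang and Xie [12]. We know of no earlier feasible rule for correlated streams whose price is bounded by a function of $K$ alone. Nor do we know of an earlier computational lower bound on the second-order term of the delay.

Our rule uses classical tools: basis reduction [13, 18, 19], short dual vectors as in Lenstra's integer programming algorithm [14], and Babai's nearest-plane rounding [16]. Including the size of a binary vector in the lattice norm goes back to Lagarias and Odlyzko [15], and is standard in multi-antenna decoding [17]. Those methods aim to recover the unknown vector. We recover only the part of it that the reduced basis reveals and integrate over the rest, and we bound the cost of that integration for every model.

Hardness reductions for statistical tests were developed by Berthet and Rigollet [24]. Lattice assumptions have been applied to Gaussian mixtures [25] and to sparse regression [26]. The closest to our reduction is that of Gupte, Vafa and Vaikuntanathan [26], which also encodes a lattice decoding problem in a real linear model. The statistical half of our lower bound is a volume estimate in the spirit of Pollak [10].

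Section 2 formulates the problem. Section 3 constructs the feasible rules, Section 4 gives the lower bounds, and Section 5 concludes. Most proofs are in the Appendix. We write $|x|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $C$ for absolute constants that may change from line to line.

## 2 A Gaussian multisensor quickest detection problem

### 2.1 Problem formulation

Let $1\le K\le N$. Let $M$ be a known $K\times N$ matrix and $\Sigma$ a known invertible covariance matrix. For $\mathcal A\subset\{1,\dots,N\}$, let $\theta_{\mathcal A}\in\{0,1\}^N$ be its indicator vector. Under $\mathsf P_\nu^{\mathcal A}$ the observations are independent over time, with
$$
X_t\sim\mathcal N(0,\Sigma)\quad(t\le\nu),\qquad X_t\sim\mathcal N(M\theta_{\mathcal A},\Sigma)\quad(t>\nu).\tag{1}
$$
Under $\mathsf P_\infty$ there is no change. The *correlated normal streams* of [1] are the case where $N=K$ and $M$ is diagonal and invertible.

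Set
$$
H=\Sigma^{-1/2}M,\qquad G=H^\top H,\qquad Y_t=\Sigma^{-1/2}(X_1+\dots+X_t).
$$
For $x\in\mathbb R^N$, the log-likelihood ratio of the mean $Mx$ against the mean zero is
$$
Z_t(x)=\langle Hx,Y_t\rangle-\tfrac t2|Hx|^2 .
$$
We write $Z_t^{\mathcal A}=Z_t(\theta_{\mathcal A})$ and $I_{\mathcal A}=|H\theta_{\mathcal A}|^2/2$, and consider all subsets with $I_{\mathcal A}>0$.

Under $\mathsf P_0^{\mathcal A}$, the process $Z^{\mathcal A}$ is a random walk with $\mathcal N(I_{\mathcal A},2I_{\mathcal A})$ increments, and $W_t^{\mathcal A}=Y_t-tH\theta_{\mathcal A}$ is a standard Gaussian random walk in $\mathbb R^K$. Maximizing the log-likelihood ratio over all mean vectors gives
$$
\hat Z_t:=\frac{|Y_t|^2}{2t}=Z_t^{\mathcal A}+\frac{|W_t^{\mathcal A}|^2}{2t}.\tag{2}
$$

The delay of a stopping time $T$ is measured by Lorden's criterion,
$$
\mathcal J_{\mathcal A}[T]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathsf E_\nu^{\mathcal A}\big[(T-\nu)^+\mid X_1,\dots,X_\nu\big].
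$$
False alarms are controlled by requiring that $T$ belong to
$$
\mathcal C_\gamma^*=\big\{T:\ \mathsf E_\infty[T]\ge\gamma\ \text{ and }\ \mathsf P_\infty(T\le t)\le t/\gamma\ \text{ for all }t\big\}.\tag{3}
$$
Throughout, $b=\log\gamma$ is an integer with $b\ge8$, and $\lambda=\log b=\log\log\gamma$.

*Remark:* Only the first condition in (3) is imposed in [1]. On its own it permits a false alarm at the first step with probability $1/2$, so it says little about horizons of polynomial length. The second condition is close to the local constraints of Lai [7]. It follows from the first whenever $T$ stops no later than a fresh copy of itself started at any fixed time. Indeed, restarting every $t$ steps then gives $\mathsf E_\infty[T]\le t/\mathsf P_\infty(T\le t)$. The GLR-CUSUM, the mixture CUSUM rules and the sum of local CUSUMs all have this property.

**Definition 1.** The *price* $\Delta[T]$ of a rule $T\in\mathcal C_\gamma^*$ is the smallest $\Delta$ such that
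$$
\mathcal J_{\mathcal A}[T]\le\frac{\log\gamma+\Delta}{I_{\mathcal A}}+3\qquad\text{for every }\mathcal A .
$$

The additive $3$ absorbs the effect of discrete time when $I_{\mathcal A}$ is large. By [1, Lemma 1], a rule whose price stays bounded as $\gamma\to\infty$ is second-order asymptotically optimal.

### 2.2 The GLR-CUSUM benchmark

Let $\tau_h=\inf\{t\ge1:Z_t^{\mathcal A}\ge h\}$ for $h>0$. For a random walk with increment $\ell$ of positive mean, Lorden's inequality [27] bounds the expected overshoot by $\mathsf E[(\ell^+)^2]/\mathsf E[\ell]$. Here this is at most $2+I_{\mathcal A}$, so Wald's identity gives
$$
\mathsf E_0^{\mathcal A}[\tau_h]\le\frac{h+2}{I_{\mathcal A}}+1.\tag{4}
$$

The unweighted GLR-CUSUM stops when $\max_{s<t}\max_{\mathcal A}(Z_t^{\mathcal A}-Z_s^{\mathcal A})$ reaches $b+N\log2$. It meets the first condition in (3) by [1, Theorem 1]. It meets the second by Ville's inequality and a union bound over $s$ and $\mathcal A$. By (4), its price is at most
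$$
N\log2+3,\tag{5}
$$
even if its statistic is only computed from below to within $1$. This bound does not depend on $M$, $\Sigma$ or $\gamma$.

### 2.3 Feasible schemes

**Definition 2.** A *scheme* is a possibly randomized algorithm that receives $b$ and rational matrices $M,\Sigma$, reads binary digits of the observations as it needs them, and implements a rule in $\mathcal C_\gamma^*$. It is *feasible* if its total work up to time $t$, including work done before the first observation, is bounded by a fixed polynomial in $t$, $b$, the length of the input, and the lengths of the integer parts of the observations.

For a scheme $\mathcal T$, let $\Delta_{\mathcal T}(K,N,\gamma)$ be the supremum of its price over all rational models (1). Let $\Delta_{\mathcal T}(K,\gamma)$ be the supremum over correlated normal streams only. In statements about the latter quantity, the scheme need only be defined for such streams.

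Work polynomial in $\log\gamma$ is a natural allowance, since $\log\gamma$ is the scale of the delay itself. For *independent* streams, [1, Proposition 2] provides a feasible scheme with the price (5).

## 3 Feasible detection rules

### 3.1 From one-sided tests to detection rules

Our statistics are tuned to the length of the window on which they are evaluated. Set
$$
b'=b+\log(4b+6),\qquad\mathcal W=\{1,2,4,\dots,2^{2b+2}\}.
$$
Call a pair of integers $(w,t)$ *admissible* if $w\in\mathcal W$ and $w/16\le t\le w$. Given statistics $U_{w,t}=U_{w,t}(X_1,\dots,X_t)$ for all admissible pairs, define
$$
T=4^b\wedge\inf\Big\{t:\ \max_{s,w}\,U_{w,t-s}(X_{s+1},\dots,X_t)\ge b'\Big\},\tag{6}
$$
where the maximum is over $0\le s<t$ and $w$ with $(w,t-s)$ admissible. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $h\ge12$. Suppose that for every admissible pair:*

*(a) $\exp(U_{w,t})\le L_{w,t}$, where $(L_{w,t})_{t\ge0}$ is a nonnegative $\mathsf P_\infty$-martingale with $L_{w,0}\le1$;*

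*(b) $U_{w,t}\ge b'+1$ whenever some $\mathcal A$ satisfies $Z_t^{\mathcal A}\ge h$ and $|W_t^{\mathcal A}|^2\le w(2K+4\log h)$.*

*Then the rule (6) belongs to $\mathcal C_\gamma^*$ and has price at most $h-b+64$. This remains true if each statistic is computed from below to within $1$.*

### 3.2 A rule that ignores the subset structure

The first rule is a normal mixture over all post-change means.

**Proposition 1.** *There is a feasible scheme with price at most*
$$
\frac K2\log\Big(1+\frac bK\Big)+5K+\lambda+66.
$$

*Proof.* Put $h=b'+\frac K2\log(1+b/K)+5K$, so that $h\ge12$. Let $L_{w,t}$ be the mixture likelihood ratio for the prior $\mathcal N\big(0,\frac{16h}{Kw}\mathrm{Id}\big)$ on the mean of $\Sigma^{-1/2}X_t$. Then
$$
U_{w,t}:=\log L_{w,t}=\frac{\kappa}{1+\kappa}\hat Z_t-\frac K2\log(1+\kappa),\qquad\kappa=\frac{16ht}{Kw},
$$
and (a) holds.

For admissible pairs, $h/K\le\kappa\le16h/K$. Since $b'\le2b$, we also have $1+16h/K\le81(1+b/K)$. If $Z_t^{\mathcal A}\ge h$, then $\hat Z_t\ge h$ by (2), and so
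$$
U_{w,t}\ge h-K-\frac K2\log\Big(81\Big(1+\frac bK\Big)\Big)=b'+(4-\log9)K\ge b'+1.
$$
This is (b). The bound follows from Lemma 1 and $\log(4b+6)\le\lambda+2$. ∎

### 3.3 The lattice CUSUM

The price in Proposition 1 grows without bound in $\gamma$. To stop this growth we use the fact that $\theta_{\mathcal A}$ is an integer vector.

Let $Q_t=\mathrm{Id}+tG$ and $\|x\|_t^2=x^\top Q_tx$. Consider the penalized log-likelihood ratio
$$
F_t(x)=Z_t(x)-\tfrac12|x|^2 .
$$
It is a concave quadratic with Hessian $-Q_t$ and maximizer $\hat x_t=Q_t^{-1}H^\top Y_t$. Maximizing it over $\mathbb Z^N$ is a closest vector problem. We avoid that problem by working in a suitable basis of $\mathbb Z^N$.

We use the following known result, obtained by combining block reduction [18, 19] with the exact algorithm of [20].

**Fact.** *Given integers $2\le\beta\le N$ and a basis of a rational lattice of rank at most $N$, one can deterministically find a nonzero lattice vector at most $\beta^{CN/\beta}$ times as long as a shortest one. The running time is $2^{O(\beta)}$ times a polynomial in $N$ and the input length.*

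**Lemma 2.** *Let $Q\succeq\mathrm{Id}$ be a rational $N\times N$ matrix and let $2\le\beta\le N$. In time $2^{O(\beta)}$ times a polynomial in the input length, one can compute a basis $v_1,\dots,v_N$ of $\mathbb Z^N$ whose Gram–Schmidt lengths $d_1,\dots,d_N$ with respect to $Q$ satisfy*
$$
d_1\cdots d_j\le(\rho\,d_j)^j\quad(1\le j\le N),\qquad\text{where }\rho=\beta^{CN/\beta}.\tag{7}
$$

The proof is in the Appendix. Let $R=C_1N$, where $C_1$ is a large absolute constant. The *lattice CUSUM with block size $\beta$* is the rule (6) with the following statistics.

1. **Design.** For each $w\in\mathcal W$, apply Lemma 2 to $Q_w$. Let $j$ be the largest index with $d_j\le2R$, or $j=0$ if there is none. Let $V$ be the real span of $v_1,\dots,v_j$.

2. **Partial decoding.** Let $v_i^*$ be the Gram–Schmidt vectors and $\langle\cdot,\cdot\rangle_w$ the inner product given by $Q_w$. For $i=N,N-1,\dots,j+1$, let $z_i$ be an integer nearest to
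$$
\Big\langle\hat x_t-\sum_{l>i}z_lv_l,\ v_i^*\Big\rangle_w\Big/d_i^2 .\tag{8}
$$
Set $z=\sum_{i>j}z_iv_i$.

3. **Statistic.** Set
$$
U_{w,t}=\max_{x\in z+V}F_t(x)-N\log(8R\rho).\tag{9}
$$

The coordinates with index above $j$ are spaced more widely than the noise, so rounding recovers them. The other coordinates are treated as continuous. The cost of doing so is governed by $\log(d_1\cdots d_j)$, and (7) bounds this quantity independently of $G$ and $w$.

**Proposition 2.** *If $\lambda\le N$ and $2\le\beta\le N$, the lattice CUSUM with block size $\beta$ belongs to $\mathcal C_\gamma^*$. For every model (1), its price is at most $CN^2(\log\beta)/\beta$.*

The proof is in the Appendix.

### 3.4 Implementation

Steps 2 and 3 require only rounding and linear algebra, and their cost is polynomial for every $\beta$. The factor $2^{O(\beta)}$ enters only in the design step, which is carried out once. With $\beta=\lfloor\lambda\rfloor$ this factor is $b^{O(1)}$, so the scheme is feasible. When $\lambda>N$ we have $2^N\le b$, and the GLR-CUSUM itself is feasible.

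Choosing among these rules the one with the smallest bound gives our first main result.

**Theorem 1.** *There is a deterministic feasible scheme $\mathcal T^*$ such that, for all $1\le K\le N$ and all integers $\log\gamma\ge8$:*

*(i) $\displaystyle\Delta_{\mathcal T^*}(K,N,\gamma)\le\frac K2\log\Big(1+\frac{\log\gamma}{K}\Big)+5K+\lambda+66$;*

*(ii) $\Delta_{\mathcal T^*}(K,N,\gamma)\le CN^2(\log\lambda)/\lambda$ if $\lambda\le N$, and $\Delta_{\mathcal T^*}(K,N,\gamma)\le N\log2+3$ if $\lambda>N$.*

*In particular, for $K\ge2$ correlated normal streams,*
$$
\sup_\gamma\Delta_{\mathcal T^*}(K,\gamma)\le CK^{3/2}\sqrt{\log K}.\tag{10}
$$

*Proof.* Parts (i) and (ii) follow from Propositions 1 and 2 and from (5). For (10), use (i) when $\lambda\le\sqrt{K\log K}$ and (ii) otherwise. ∎

*Remark:* Suppose that a one-time design cost of $2^{O(K)}$ is acceptable. For $N=K$ and $\lambda\le K$, Proposition 2 with $\beta=K$ then gives price $O(K\log K)$ with polynomial on-line work. By comparison, the GLR-CUSUM updates $2^K-1$ recursions at every step.

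## 4 Lower bounds for feasible rules

### 4.1 Learning with errors

Let $q$ be a power of two and let $\Phi$ be uniform on $\{0,\dots,q-1\}^{m\times n}$. The problem $\mathrm{LWE}(n,m,q)$ of Regev [21] is to distinguish between two laws of a pair $(\Phi,y)$, where $y\in\{0,\dots,q-1\}^m$:

- **Planted:** $y=\Phi s+e\bmod q$. The coordinates of $s$ and $e$ are independent $\mathcal N(0,n)$ variables rounded to the nearest integer.
- **Uniform:** $y$ is uniform and independent of $\Phi$.

This is the usual form with a short secret [22]. Along a sequence of parameters with $n\to\infty$, we call the problem *$b$-hard* if every sequence of randomized Boolean circuits of size $b^{O(1)}$ has distinguishing advantage tending to zero.

**Assumption 1.** $\mathrm{LWE}(n,m,q)$ is $b$-hard whenever $m$, $q$ and $b$ are bounded by polynomials in $n$.

**Assumption 2.** $\mathrm{LWE}(n,m,q)$ is $b$-hard whenever $m$ is bounded by a polynomial in $n$ and $(\log q)(\log b)\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.

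Assumption 1 is standard in lattice cryptography, and is supported by reductions from worst-case lattice problems [21, 23]. Assumption 2 is stronger. Block reduction solves the problem in time $\exp(n/\log q)$, up to logarithmic factors in the exponent, and Assumption 2 excludes a polynomial improvement of this exponent.

### 4.2 Results

The first theorem shows that the guarantee (5), which is feasible for independent streams, is not feasible for correlated ones.

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $c>1$, let $\log\gamma=\lceil K^c\rceil$, and let $K\to\infty$. Then every feasible scheme $\mathcal T$ satisfies the following.*

*(i) For correlated normal streams, $\Delta_{\mathcal T}(K,\gamma)/K\to\infty$.*

*(ii) If $\eta\in(0,1)$ is fixed and $N=\lceil\eta K\log K\rceil$, then*
$$
\Delta_{\mathcal T}(K,N,\gamma)\ge(1-o(1))\,\frac K2\log\frac{\log\gamma}{K}.
$$

The bound in (ii) agrees with Theorem 1(i), including the constant. In this regime the normal mixture has asymptotically the smallest feasible price. By (5), the price of the GLR-CUSUM is smaller by a factor that can be made arbitrarily large by taking $\eta$ small.

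The second theorem shows that both parts of Theorem 1 have the correct exponent.

**Theorem 3.** *Suppose that Assumption 2 holds. Fix $a\in(0,1)$, let $\log\gamma=\lceil\exp(K^a)\rceil$, and let $K\to\infty$. Then every feasible scheme $\mathcal T$ for correlated normal streams satisfies*
$$
\Delta_{\mathcal T}(K,\gamma)\ge K^{1+\min\{a,1-a\}-o(1)},
$$
*and $\mathcal T^*$ attains this exponent. In particular, every feasible scheme has $\sup_\gamma\Delta_{\mathcal T}(K,\gamma)\ge K^{3/2-o(1)}$, which matches (10).*

Both theorems follow from one reduction. The proofs are in the Appendix.

**Proposition 3.** *Consider sequences of positive integers $n,m,N,b$, and of numbers $\sigma$ that are integer powers of two. Let $n\to\infty$, with $m$ bounded by a polynomial in $n$. Put $k=\lceil\log_2(8n^2)\rceil$ and $g=\log(\sigma\sqrt b)$, and suppose that*
$$
(n+m)k+1\le N\le b,\qquad\sigma^2m\le1,\qquad g\to\infty,\qquad\log b=o(mg).\tag{11}
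$$
*Let $q$ be the smallest power of two with $q\ge n^2\sqrt m\,e^g$. If $\mathrm{LWE}(n,m,q)$ is $b$-hard, then every feasible scheme satisfies*
$$
\Delta_{\mathcal T}(m,N,e^b)\ge(1-o(1))\,mg\qquad\text{and}\qquad\Delta_{\mathcal T}(N,e^b)\ge(1-o(1))\,mg .
$$

The affected subset in the reduction encodes the LWE secret, together with the multiples of $q$ that are removed by reduction modulo $q$. The post-change mean then ranges over a finite set, but a feasible rule cannot tell it from a uniform point of an $m$-dimensional cube.

One difficulty is that the stopping time fluctuates on the scale $\sqrt b$, which can be far larger than the price. We therefore examine the value of $\hat Z$ at the alarm, which reveals a small price in a single run with constant probability.

*Remark:* The proof uses only a change at time $0$ and subsets with $1/3\le I_{\mathcal A}\le3$. Up to a constant factor, the lower bounds are therefore numbers of observations.

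## 5 Conclusions

For independent streams, the price $O(K)$ of not knowing the affected subset can be attained feasibly [1]. For arbitrarily correlated Gaussian streams we constructed a feasible rule with price $O(K^{3/2}\sqrt{\log K})$, uniformly in the model and the false alarm level. Within the class (3), a feasible price $O(K)$ would refute the standard LWE assumption. A feasible price $O(K^{3/2-\varepsilon})$ would give a polynomial improvement of the known trade-off for LWE.

The lower bounds are worst-case statements. They use ill-conditioned covariance matrices, they count the time spent on design, and they concern the range $\log\gamma\gg K$, where the second-order term is a small correction to the delay. Two questions remain open: closing the logarithmic gap at $\log\gamma=K^c$ when $N=K$, and extending Theorem 1 beyond Gaussian mean shifts.

## Appendix

**Proof of Lemma 1.** *False alarms.* Fix a starting time $s$ and a scale $w$. By (a) and Ville's inequality, the corresponding statistic ever reaches $b'$ with $\mathsf P_\infty$-probability at most $e^{-b'}$. There are $2b+3$ scales, so for $t<4^b$,
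$$
\mathsf P_\infty(T\le t)\le t(2b+3)e^{-b'}=\frac{t}{2\gamma}.
$$
Since $4^b\ge2\gamma$, this bound holds for all $t$. It follows that $\mathsf E_\infty[T]\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$, and so $T\in\mathcal C_\gamma^*$.

*Delay.* Fix $\mathcal A$ and write $I=I_{\mathcal A}$. Let $w$ be the smallest element of $\{1,2,4,\dots\}$ with $wI\ge2h$. Then either $w=1$ or $w<4h/I$. If $w\notin\mathcal W$, then $T\le4^b<w/4<h/I$, and we are done. Assume therefore that $w\in\mathcal W$.

Call the block $X_1,\dots,X_w$ *good* if
$$
w/16\le\tau_h\le w\qquad\text{and}\qquad\max_{t\le w}|W_t^{\mathcal A}|^2\le w(2K+4\log h).
$$
Under $\mathsf P_0^{\mathcal A}$ we bound the three ways in which this can fail.

- By Chebyshev's inequality, $\tau_h>w$ has probability at most $2wI/(wI/2)^2\le4/h$.
- The event $\tau_h<w/16$ is empty if $w=1$. Otherwise $tI<h/4$ for $t<w/16$, and Kolmogorov's inequality bounds its probability by $(h/2)/(3h/4)^2\le1/h$.
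- The submartingale $\exp(|W_t^{\mathcal A}|^2/(4w))$, $t\le w$, has mean $2^{K/2}$ at time $w$. By Doob's inequality, the condition on $W^{\mathcal A}$ fails with probability at most $2^{K/2}e^{-K/2}/h\le1/h$.

So a block is bad with probability $p\le6/h\le1/2$.

Divide the time after the change into consecutive blocks of length $w$. These blocks are iid and independent of the pre-change data. By (b), the rule stops no later than the passage time within the first good block. Using (4) and $w\le4h/I+1$, we obtain
$$
\mathcal J_{\mathcal A}[T]\le\frac{pw+\mathsf E_0^{\mathcal A}[\tau_h]}{1-p}\le\Big(\frac{h+26}{I}+\frac32\Big)\Big(1+\frac{12}{h}\Big)\le\frac{h+64}{I}+3.
$$

Finally, lowering a statistic by at most $1$ preserves (a), and leaves it at least $b'$ in the situation of (b). The argument used nothing more. ∎

**Proof of Lemma 2.** Lengths, inner products, determinants and duals are taken with respect to $Q$. The Fact applies to this norm with the loss of a factor $2$. To see this, write $Q=LDL^\top$ over the rationals with $D$ diagonal, and round the diagonal entries of $D$ up to powers of $4$.

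Let $\Lambda_N=\mathbb Z^N$. Suppose that a sublattice $\Lambda_j$ of rank $j$ and determinant $D_j$ has been constructed. Its dual lattice has determinant $1/D_j$. By Minkowski's theorem, the dual contains a nonzero vector of length at most $\sqrt j\,D_j^{-1/j}$.

Since $\log N\le C(N/\beta)\log\beta$ for $2\le\beta\le N$, the Fact yields a nonzero dual vector $u$ with
$$
\|u\|\le\rho D_j^{-1/j},
$$
provided the constant in $\rho$ is large enough. After dividing by an integer we may assume that $u$ is primitive.

By integer linear algebra, compute $v_j\in\Lambda_j$ with $\langle u,v_j\rangle=1$, and a basis of
$$
\Lambda_{j-1}=\{x\in\Lambda_j:\langle u,x\rangle=0\}.
$$
Then $\Lambda_j=\Lambda_{j-1}\oplus\mathbb Zv_j$. At the end of the recursion, $v_1,\dots,v_j$ is a basis of $\Lambda_j$ for every $j$. Hence $D_j=d_1\cdots d_j$ and $d_j=1/\|u\|\ge D_j^{1/j}/\rho$, which is (7).

It remains to bound the size of the numbers. Since $Q\succeq\mathrm{Id}$, we have $D_j\ge1$, and every nonzero integer vector has length at least $1$. Thus $D_{j-1}=D_j/d_j\le\rho D_j$, and every $\log D_j$ is bounded by a fixed polynomial in the input length.

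Before each round, replace the basis of $\Lambda_j$ by an LLL-reduced one [13]. The product of its lengths is at most $2^{j^2}D_j$, and therefore so is each length. Every round thus starts from an input of polynomial size. ∎

**Proof of Proposition 2.** Set
$$
h=b'+12+N/2+N\log(8R\rho).
$$
Since $b\le e^N$ and $\log\rho\le CN$, we have $\log h\le C(N+\log C_1)$. We can therefore fix $C_1$ so large that
$$
R\ge1+4\sqrt N+16\sqrt{2N+4\log h}.\tag{12}
$$
Fix an admissible pair $(w,t)$. By (7) and the choice of $j$,
$$
d_1\cdots d_j\le(2R\rho)^N.\tag{13}
$$
We verify the two conditions of Lemma 1.

*Condition (a).* Let $B$ be the matrix with columns $v_1,\dots,v_j$, and let $\Gamma=\mathbb Zv_{j+1}+\dots+\mathbb Zv_N$. Define
$$
L_{w,t}=4^{-N}\sum_{z'\in\Gamma}\int_{\mathbb R^j}\exp\{F_t(z'+Bu)\}\,du,
$$
with no integral when $j=0$. This is a mixture of the likelihood ratios $e^{Z_t(x)}$ with respect to a measure that depends on $w$, but not on $t$ or the data.

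Because $v_1,\dots,v_N$ is a basis of $\mathbb Z^N$, the total mass of this measure is
$$
L_{w,0}=4^{-N}\int_{[0,1)^j}\sum_{z'\in\mathbb Z^N}e^{-|z'+Bu|^2/2}\,du\le\Big(\frac{1+\sqrt{2\pi}}4\Big)^N\le1.
$$
Here we used that $\sum_{i\in\mathbb Z}e^{-(i+x)^2/2}\le1+\sqrt{2\pi}$ for every real $x$. So $L_{w,t}$ is a martingale of the required kind.

Now keep only the term $z'=z$ and evaluate the Gaussian integral:
$$
L_{w,t}\ge4^{-N}\frac{(2\pi)^{j/2}}{\sqrt{\det(B^\top Q_tB)}}\exp\Big\{\max_{x\in z+V}F_t(x)\Big\}.
$$
Since $Q_t\preceq Q_w$, the square root is at most $d_1\cdots d_j$. With (13), this gives $L_{w,t}\ge\exp(U_{w,t})$. The inequality holds for every $z\in\Gamma$, whether or not the decoding is correct.

*Condition (b).* Write $\theta=\theta_{\mathcal A}$ and $W=W_t^{\mathcal A}$. Suppose that $Z_t^{\mathcal A}\ge h$ and $|W|^2\le w(2K+4\log h)$. From $Y_t=tH\theta+W$ we get
$$
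\hat x_t-\theta=Q_t^{-1}(H^\top W-\theta).
$$
Since $HQ_t^{-1}H^\top\preceq t^{-1}\mathrm{Id}$ and $Q_t\succeq\mathrm{Id}$,
$$
\|\hat x_t-\theta\|_t\le|W|/\sqrt t+\sqrt N .
$$
Moreover $t\ge w/16$, so $Q_w\preceq16Q_t$. By (12) and $K\le N$, it follows that $\|\hat x_t-\theta\|_w\le R-1$. The distance is still at most $R$ if $\hat x_t$ is computed only to within $1$ in this norm.

Write $\theta=\sum_i\alpha_iv_i$ with integers $\alpha_i$. Let $i>j$, and suppose that $z_l=\alpha_l$ for all $l>i$. Then (8) equals
$$
\alpha_i+\langle\hat x_t-\theta,v_i^*\rangle_w/d_i^2 .
$$
The second term is at most $R/d_i<1/2$ in absolute value, so $z_i=\alpha_i$. By downward induction, $\theta\in z+V$. Hence
$$
U_{w,t}\ge F_t(\theta)-N\log(8R\rho)\ge h-N/2-N\log(8R\rho)\ge b'+1.
$$

By Lemma 1, the price is at most
$$
h-b+64\le CN\log(N\rho)\le CN^2(\log\beta)/\beta.\qquad∎
$$

**Proof of Proposition 3.** We first treat models with $m$ sensors and $N$ parameters. Suppose that for some $\varepsilon\in(0,1/3)$, along a subsequence,
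$$
\Delta_{\mathcal T}(m,N,e^b)\le(1-3\varepsilon)mg.\tag{14}
$$
We construct a test of size $b^{O(1)}$ for LWE whose advantage along this subsequence is at least $\varepsilon-o(1)$. Put $w=6b$. By (11), $m\le\sigma^{-2}=be^{-2g}$, and therefore $mg=o(b)$.

*Step 1: the model.* Every integer in $[-2^{k-1},2^{k-1})$ can be written as $\sum_{l=0}^{k-2}2^lx_l-2^{k-1}x_{k-1}$ with $x_l\in\{0,1\}$. Split the coordinates of $\theta\in\mathbb R^N$ into one coordinate $\theta_0$, then $n+m$ groups of $k$ coordinates, and a remainder that is not used.

Applying the linear form above to each group defines linear maps $\mathsf s(\theta)\in\mathbb R^n$ and $\mathsf z(\theta)\in\mathbb R^m$. Given $\Phi$, take $\Sigma=\mathrm{Id}$ and define $M$ by
$$
M\theta=\theta_0f+\sigma\big(\Phi\,\mathsf s(\theta)/q-\mathsf z(\theta)\big),\qquad f=(1,0,\dots,0)^\top\in\mathbb R^m .
$$
This model is rational, has description length $b^{O(1)}$, and does not depend on $y$. Let $T\in\mathcal C_\gamma^*$ be the rule that the scheme implements for it.

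*Step 2: the test.* Given $(\Phi,y)$, draw $u$ uniformly from $[0,1)^m$ and set
$$
v=f+\sigma(y+u)/q .
$$
Run the scheme on $w$ independent $\mathcal N(v,\mathrm{Id})$ observations. Answer "planted" on the event
$$
E=\big\{b/6\le T\le w,\ \ \hat Z_T\le b+(1-\varepsilon)mg\big\}.
$$

*Step 3: the uniform case.* Conditionally on $\Phi$, the mean $v$ is uniform on a cube of side $\sigma$. The likelihood ratio of the first $t$ observations with respect to $\mathsf P_\infty$ is therefore at most
$$
\sigma^{-m}\int_{\mathbb R^m}\exp\Big\{\hat Z_t-\frac t2\Big|v-\frac{Y_t}t\Big|^2\Big\}\,dv=e^{\hat Z_t}\Big(\frac{2\pi}{t\sigma^2}\Big)^{m/2}.
$$
On $E\cap\{T=t\}$ this is at most $(12\pi)^{m/2}e^{b-\varepsilon mg}$. By (3), $\mathsf P_\infty(T\le w)\le we^{-b}$. Hence $E$ has probability at most
$$
6b\,(12\pi)^{m/2}e^{-\varepsilon mg},
$$
which tends to zero by (11).

*Step 4: the planted case is close to a true change.* With probability $1-o(1)$, all coordinates of $s$ and $e$ are at most $n$ in absolute value. Fix such $s$ and $e$, and fix $\Phi$ and $u$.

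Write $y=\Phi s+e-qz$ with $z\in\mathbb Z^m$. Each coordinate of $z$ is at most $n^2+n+1<2^{k-1}$ in absolute value. So there is a subset $\mathcal A$ whose indicator has $\theta_0=1$, $\mathsf s(\theta_{\mathcal A})=s$ and $\mathsf z(\theta_{\mathcal A})=z$. For this subset,
$$
M\theta_{\mathcal A}=f+\sigma(y-e)/q,
$$
and
$$
\sqrt w\,|v-M\theta_{\mathcal A}|\le\frac{\sqrt{6m}\,e^g(n+1)}{q}=O(1/n).
$$
The law of the simulated observations is thus within $O(1/n)$ of $\mathsf P_0^{\mathcal A}$ in total variation. Moreover $1\le|v|\le2$, so $1/3\le I_{\mathcal A}\le3$ for large $n$.

It remains to show that $\mathsf P_0^{\mathcal A}(E)\ge\varepsilon-o(1)$, uniformly in the quantities just fixed. In the next two steps, probabilities and expectations are under $\mathsf P_0^{\mathcal A}$, and we drop the superscript $\mathcal A$.

*Step 5: the log-likelihood ratio at the alarm.* Let $\tau=T\wedge w$. By Wald's identity and (14),
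$$
\mathsf E[Z_\tau]=I_{\mathcal A}\,\mathsf E[\tau]\le b+(1-3\varepsilon)mg+12.\tag{15}
$$
Put $\zeta=Z_\tau-b+\log w$. For $x\ge0$, a change of measure and (3) give
$$
\mathsf P(\zeta\le-x,\ T\le w)\le e^{b-\log w-x}\,\mathsf P_\infty(T\le w)\le e^{-x}.
$$
Since $\mathsf E[e^{-Z_w/2}]=e^{-wI_{\mathcal A}/4}\le e^{-b/2}$, we also have
$$
\mathsf P(\zeta\le-x,\ T>w)\le\mathsf P(Z_w\le b-x)\le e^{-x/2}.
$$
Adding the two bounds,
$$
\mathsf P(\zeta\le-x)\le e^{-x}+e^{-x/2}.\tag{16}
$$
The negative part of $\zeta$ therefore has mean at most $3$. With (15) and $\log w=o(mg)$, this yields $\mathsf E[\zeta^+]\le(1-3\varepsilon+o(1))mg$. By Markov's inequality,
$$
\mathsf P\big(Z_\tau\le b+(1-2\varepsilon)mg\big)\ge1-\frac{1-3\varepsilon}{1-2\varepsilon}-o(1)\ge\varepsilon-o(1).\tag{17}
$$

*Step 6: passage to the observable event.* Each of the following events has probability $1-o(1)$:

- $Z_w>b+mg$, because $Z_w$ has mean at least $2b$ and variance at most $36b$, while $mg=o(b)$;
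- $Z_\tau\ge3b/4$, by (16);
- $\max_{t\le b/6}Z_t<3b/4$, by Kolmogorov's inequality, since the drift up to that time is at most $b/2$ and the variance is at most $b$;
- $\max_{t\le w}|W_t|^2\le wm\sqrt g$, by Doob's inequality and $g\to\infty$.

Suppose that these four events and the event in (17) all occur. The first forces $\tau<w$, so $\tau=T$. The second and third force $T>b/6$. By (2) and the fourth,
$$
\hat Z_T\le b+(1-2\varepsilon)mg+18m\sqrt g\le b+(1-\varepsilon)mg
$$
once $g$ is large. Hence $\mathsf P_0^{\mathcal A}(E)\ge\varepsilon-o(1)$.

*Step 7: finite precision.* Outside an event of probability $o(1)$, the simulated observations are of polynomial size, and the scheme reads at most $P=b^{O(1)}$ digits of each. Given $v$, their coordinates are Gaussian with variances bounded below by $2^{-b^{O(1)}}$.

Generating all uniform and Gaussian variables to a sufficiently large polynomial number of digits therefore reproduces these $P$ digits with probability $1-o(1)$. Discretizations of this kind are standard; see [28]. An error of at most $1$ in the evaluation of $\hat Z_T$ or its threshold affects neither Step 3 nor Step 6.

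The test is thus a randomized circuit of size $b^{O(1)}$ with advantage at least $\varepsilon-o(1)$. This contradicts $b$-hardness and proves the first inequality of the proposition.

*Step 8: correlated normal streams.* Suppose now that (14) holds with $\Delta_{\mathcal T}(N,e^b)$ on the left. With $M$ as in Step 1, set
$$
\delta=\frac1{Nw^2},\qquad\tilde\Sigma=(M^\top M+\delta^2\,\mathrm{Id})^{-1}.
$$
Give the scheme the model of $N$ streams with covariance $\tilde\Sigma$ and unit shifts. Its information numbers are $\tilde I_{\mathcal A}=I_{\mathcal A}+\delta^2|\theta_{\mathcal A}|^2/2\ge I_{\mathcal A}$.

Feed the scheme the observations
$$
\tilde X_t=\tilde\Sigma\,(M^\top X_t+\delta\xi_t),
$$
where the $\xi_t\sim\mathcal N(0,\mathrm{Id})$ are independent of everything else. This defines a randomized rule $T$ for the model of Step 1. If $X_t\sim\mathcal N(0,\mathrm{Id})$, then $\tilde X_t\sim\mathcal N(0,\tilde\Sigma)$, so $T\in\mathcal C_\gamma^*$.

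Now let $X_t\sim\mathcal N(M\theta_{\mathcal A},\mathrm{Id})$. If $\xi_t$ had mean $\delta\theta_{\mathcal A}$, then $\tilde X_t$ would be exactly $\mathcal N(\theta_{\mathcal A},\tilde\Sigma)$. Omitting this mean changes the law of the first $w$ observations by at most $\delta\sqrt{Nw}\le1/w$ in total variation. Therefore
$$
\mathsf E_0^{\mathcal A}[T\wedge w]\le\frac{b+(1-3\varepsilon)mg}{I_{\mathcal A}}+4 .
$$
This gives (15), which is the only place where (14) was used. The rest of the argument is unchanged. ∎

**Proof of Theorem 2.** In both parts, let $\sigma$ be the largest power of two with $\sigma^2m\le1$, so that $g=\frac12\log(b/m)+O(1)$.

(i) Fix $\eta\in(0,1)$. Take $N=K$, $n=\lfloor K^\eta\rfloor$ and $m=\lfloor K/(2k)\rfloor$. Then $k\sim2\eta\log_2K$ and $g\sim\frac{c-1}2\log K$. Condition (11) holds for large $K$, and $m$, $q$, $b$ are bounded by polynomials in $n$. By Assumption 1 and Proposition 3,
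$$
\liminf_{K\to\infty}\frac{\Delta_{\mathcal T}(K,\gamma)}K\ge\frac{(c-1)\log2}{8\eta}.
$$
Letting $\eta\to0$ proves (i).

(ii) Take $m=K$ and $n=\lfloor K^{\eta/4}\rfloor$. Then $(n+m)k+1\sim\eta K\log K/(2\log2)$, which is less than $N$ for large $K$. The other conditions in (11) also hold, and $m$, $q$, $b$ are again polynomial in $n$. Proposition 3 applies, and $mg=\frac K2\log(b/K)+O(K)$. ∎

**Proof of Theorem 3.** Fix $0<a'<\min\{a,1-a\}$. Take $N=K$ and $n=m=\lfloor K/(10\log K)\rfloor$. Let $\sigma$ be the largest power of two with $\sigma\sqrt b\le\exp(K^{a'})$, so that $g\sim K^{a'}$.

For large $K$ we have $(n+m)k+1\le K\le b$ and $\sigma^2m\le K\exp(2K^{a'}-K^a)\le1$. Also $\log b\sim K^a=o(mg)$. So (11) holds.

Since $\log q\sim K^{a'}$ and $a+a'<1$, we have $(\log q)(\log b)\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $K$. By Assumption 2 and Proposition 3,
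$$
\Delta_{\mathcal T}(K,\gamma)\ge(1-o(1))\frac{K^{1+a'}}{10\log K}.
$$
Letting $a'$ increase to $\min\{a,1-a\}$ proves the lower bound.

Theorem 1 gives $\Delta_{\mathcal T^*}(K,\gamma)\le C\min\{K^{1+a},K^{2-a}\log K\}$ for large $K$, which has the same exponent. The last assertion is the case $a=1/2$. ∎
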